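\documentclass[preprint]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\noindent{\itshape Proof.}\ }{\hfill$\square$\par\medskip}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\tO}{\tilde O}
\newcommand{\sn}[1]{\|#1\|_{\mathrm{s}}}

\begin{document}

\title{Lifetime of periodic attractors at small loading\\
in a non-monotonic sequential associative memory model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The macroscopic state equations of the non-monotonic sequential
associative memory model have attractors with zero overlap and finite
crosstalk noise that survive the limit of vanishing loading rate. We
determine how long the periodic ones last in the network itself, at a
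fixed positive temperature, when $N$ units store $p$ patterns and
$(\ln N)^C\le p\le\sqrt N/(\ln N)^C$. We assume that the network starts
from a random state and that the equations carry this state promptly to
an attracting cycle. The answer depends on the sign of an explicit
number $\kappa$ computed from the cycle. If $\kappa>0$, as it is for
every linearly stable fixed point, the equations break down at time
$(1+o(1))p/(4\kappa\ln p)$, when a single overlap grows out of the
crosstalk noise. If $\kappa<0$, they remain accurate for a time
exponential in $N$. Both signs occur for the period-$2$ attractor.
\end{abstract}

\maketitle

\section{Introduction}

A large network of noisy binary units can behave deterministically at
the macroscopic level. For an associative memory with $N$ units and $p$
patterns, there are two classical descriptions of this behavior. When
$p$ is finite, the $p$ overlaps obey a closed equation \cite{Coolen}.
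When $p=\alpha N$, one keeps the overlap with the retrieved pattern and
treats the others as crosstalk noise. For the sequential model, the
second description was obtained by the path-integral method
\cite{During,KO}.

Kawamura, Tokunaga, and Okada \cite{KTO1,KTO2} studied the resulting
equations for non-monotonic units. They found periodic and chaotic
attractors on the line of zero overlap. They also observed that the
variance of the crosstalk noise on these attractors stays finite as
$\alpha\to0$, and concluded that this limit is a different phase from
$\alpha=0$. Their limit takes $N\to\infty$ first. It leaves open what a
network with $1\ll p\ll N$ does, and how many patterns the
$\alpha\to0$ phase needs.

The finite-loading equation is known to apply for $p\ll\sqrt N$ over
bounded times \cite{Coolen}, and its finite-size corrections have been
computed for fixed $p$ \cite{Castellanos}. The question above turns out
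to involve times of order $p/\ln p$. The closest work on such long
searches concerns independent component analysis, with $N$ samples in
dimension $p$. Noiseless gradient iterations are known to select one
component \cite{Belkin}. Online gradient descent needs about $p^3$ fresh
samples to find a single non-Gaussian direction \cite{BGJ,Ricci}, and
about $p^2$ samples suffice with a specially designed initialization
\cite{Auddy} or a smoothed loss \cite{Ricci}. These results do not cover
a fixed network that uses the same patterns at every step.

In this paper, we find the lifetime of the periodic attractors of the
$\alpha\to0$ phase at positive temperature, for a random initial state
and for $p$ between a power of $\ln N$ and $\sqrt N$ divided by such a
power. Attractors with the same period and equally strong stability in
the macroscopic equations can have very different lifetimes. One class,
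which contains all linearly stable fixed points, is destroyed after a
time of order $p/\ln p$, and we obtain the exact constant. For this class, the
equations cannot be extended even over one pass through the stored
sequence anywhere in our range of $p$. A second class lasts for an
exponentially long time.

The difficulty is that the frozen patterns perturb the overlaps by
$\sqrt{p/N}$ per step, while the outcome is decided by overlaps of size
about $p^{-1/2}$. Adding up the errors would only reach
$p\ll N^{1/4}$. To reach $\sqrt N$, we show that the shift from one
pattern to the next makes the errors cancel in time, and that the
symmetry under reversal of all units spreads the remaining error over
all the patterns.

\section{Sequential associative memory model}

We use the model of Ref.~\cite{KTO2} without external input. The states
$\sigma_i(t)=\pm1$, $1\le i\le N$, are updated in parallel and
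independently by
\begin{equation}
 \Prob[\sigma_i(t+1)=\pm1\mid h_i(t)]=\frac{1\pm F(h_i(t))}{2},\qquad
 h_i(t)=\sum_{j=1}^NJ_{ij}\sigma_j(t),
\end{equation}
where
\begin{equation}
 J_{ij}=\frac1N\sum_{\mu\in\mathbb Z/p\mathbb Z}\xi_i^{\mu+1}\xi_j^\mu,
 \qquad
 F(h)=\tanh\beta h-\tanh\beta(h-\theta)-\tanh\beta(h+\theta).
\end{equation}
The temperature $T=1/\beta>0$ and the non-monotonicity $\theta$ are
fixed. We allow $\theta=\infty$, meaning $F(h)=\tanh\beta h$. The proof
of the theorem uses only that $F$ is odd, that $|F|\le1$, and that each
of its derivatives is bounded.

The components $\xi_i^\mu$ and the initial states $\sigma_i(0)$ are
independent uniform signs. We define the overlaps and the lifetime of
the zero-overlap state by
\begin{equation}
 m^\mu(t)=\frac1N\sum_i\xi_i^\mu\sigma_i(t),\qquad
 \tau_\delta=\min\{t:\max_\mu|m^\mu(t)|\ge\delta\}.
\end{equation}
The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. When all
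overlaps are small, $\|m(t)\|^2$ is the variance of the crosstalk noise.
Throughout, $\alpha=p/N$ and $L=\ln N$.

\section{Macroscopic state equations}

Let $D_z$ be the standard Gaussian measure, and put
\begin{equation}
 G(r)=\int D_z\,F'(rz),\qquad U(r)=\int D_z\,zF(rz)=rG(r).
\end{equation}
On the line of zero overlap, the equations of Ref.~\cite{KTO2} for the
variance $v_t=\alpha R(t,t)$ reduce to
\begin{equation}
 v_{t+1}=\alpha+U(\sqrt{v_t})^2,\qquad v_0=\alpha .
 \label{eq:macro}
\end{equation}
In those equations a small overlap is multiplied at each step by
$G(\sqrt{v_t})$, whose square is $(v_{t+1}-\alpha)/v_t$. Thus, for
$\alpha>0$, every periodic orbit of (\ref{eq:macro}) is stable against
the growth of an overlap.

By a {\itshape cycle} we mean a periodic orbit
$\mathcal C\subset(0,\infty)$ of the limiting map $r\mapsto|U(r)|$ whose
multiplier has modulus less than one. We define
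\begin{equation}
 \kappa(r)=\frac13\left(1-\frac{rU'(r)}{U(r)}\right),\qquad
 \kappa=\frac1{|\mathcal C|}\sum_{r\in\mathcal C}\kappa(r).
\end{equation}
The multiplier is the product of the numbers $rU'/U$ along the cycle,
whereas $\kappa$ depends on their sum. A fixed point with multiplier
$\lambda$ has $\kappa=(1-\lambda)/3>0$.

We assume that (\ref{eq:macro}) leads to the cycle in the following
sense.
\begin{itemize}
\item[(A)] The slope $\lambda_0=F'(0)$ satisfies $|\lambda_0|>1$. There
are a constant $c_0$ and a compact subset $K$ of the basin of
$\mathcal C$ such that, for all large $N$, $\sqrt{v_t}\in K$ for some
$t\le n_0+c_0$, where
$n_0=\lfloor\ln(1/\alpha)/(2\ln|\lambda_0|)\rfloor$.
\end{itemize}
Here $n_0$ is the time that $v_t$ needs to become of order one. If
$|\lambda_0|>1$ and $\mathcal C$ attracts all small $r>0$, then (A)
holds whenever $\alpha\to0$.

\begin{theorem}\label{thm}
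Fix $T>0$, $\theta$, a cycle $\mathcal C$, and $K,c_0$. There are
$C_0,\delta_0>0$ with the following property. Suppose that
\begin{equation}
 (\ln N)^{C_0}\le p\le \sqrt N/(\ln N)^{C_0},
 \label{eq:range}
\end{equation}
that (A) holds, and that $\delta\in(0,\delta_0]$ is fixed. Then the
following holds with probability tending to one as $N\to\infty$.

(a) If $\kappa>0$, then
\begin{equation}
 \tau_\delta=(1+o(1))\,\frac{p}{4\kappa\ln p}.
\end{equation}
Up to a time $(1-o(1))\tau_\delta$, we have $\max_\mu|m^\mu(t)|=o(1)$
and $\|m(t)\|^2=v_t+o(1)$, uniformly in $t$. At time $\tau_\delta$, all
overlaps but one are uniformly $o(1)$.

(b) If $\kappa<0$, then $\max_\mu|m^\mu(t)|<\delta$ and
$|\,\|m(t)\|^2-v_t|<\delta$ for all $t\le e^{cN}$, where
$c=c(\delta)>0$.
\end{theorem}

For weakly non-monotonic units we can also say where the network goes.

\begin{corollary}\label{cor}
Let $0<T<1$, and let $\theta$ be sufficiently large, depending on $T$,
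or infinite. Then (\ref{eq:macro}) leads to a fixed point, and
Theorem~\ref{thm}(a) applies for every $p$ in the range
(\ref{eq:range}). Let $m_*$ be the solution of $m=F(m)$ in $(0,1]$. For
each $\varepsilon>0$ there is $c>0$ such that, with probability tending
to one, some $\mu$ satisfies
$|\,|m^{\mu+t}(t)|-m_*|\le\varepsilon$ for all $t$ between
$(1+\varepsilon)p/(4\kappa\ln p)$ and $e^{cN}$.
\end{corollary}

We use the following conventions. The notations $X\lesssim Y$ and
$X=\tO(Y)$ mean that the size of $X$ is at most $L^CY$ for large $N$,
with $C$ independent of $C_0$. We put
\begin{equation}
 \eta=p/\sqrt N+p^{-1/8},\qquad\text{so that}\quad
 \sqrt\alpha+1/p\le\eta p^{-1/2},\quad \alpha p\le\eta^2 .
\end{equation}
We choose $C_0$ last, so large that every quantity $\tO(\eta)$ below is
$o(\eta^{1/2})$. An event holds {\itshape with high probability} if its
probability tends to one, and {\itshape with overwhelming probability}
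if its failure probability is smaller than every power of $1/N$. The
scalar concentration inequalities that we use can be found in
Ref.~\cite{BLM}.

\section{Macroscopic dynamics}

We follow all $p$ overlaps in the frame that moves with the sequence.
Let $S$ be the cyclic shift, $(Sx)^{\mu+1}=x^\mu$. Put
$x_t=S^{-t}m(t)$, $\xi_i=(\xi_i^\mu)_\mu$, and
$\xi_{i,t}=S^{-t-1}\xi_i$. Then $h_i(t)=\xi_{i,t}\cdot x_t$, and we have
the exact equation
\begin{equation}
 x_{t+1}=\Phi(x_t)+\zeta_t(x_t)+\omega_t .
 \label{eq:exact}
\end{equation}
With $\xi$ uniform on $\{\pm1\}^p$, the mean field, the quenched noise,
and the thermal noise are
\begin{gather*}
 \Phi(x)=\E\,\xi F(\xi\cdot x),\qquad
 \zeta_t(x)=\frac1N\sum_i\xi_{i,t}F(\xi_{i,t}\cdot x)-\Phi(x),\\
 \omega_t=\frac1N\sum_i\xi_{i,t}\,[\sigma_i(t+1)-F(h_i(t))].
\end{gather*}
The random initial state is obtained by starting (\ref{eq:exact}) from
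$x_{-1}=0$.

We write $\bar r_t$ for an orbit of $U$ with $|\bar r_t|\in\mathcal C$,
and $k$ for its period. There are finitely many such orbits, and all
estimates are made for all of them at once. The numbers
$\kappa_t=\kappa(\bar r_t)$ have mean $\kappa$ over a period. For a unit
vector $u$ we write $a=\|u\|_\infty$ and $q=\sum_\mu u_\mu^4$, and $u^3$
denotes the componentwise cube.

\subsection{Mean field}

\begin{lemma}\label{lem:mean}
Let $r=\|x\|\le2$ and $G_3(r)=\int D_zF'''(rz)$. Then
$\Phi_\mu(x)=x_\mu\varphi_\mu$, where, uniformly in $p$,
\[
 \varphi_\mu=G(r)+O(\|x\|_\infty^2),\qquad
 \varphi_\mu-\varphi_\nu
 =(x_\mu^2-x_\nu^2)\left[-\tfrac13G_3(r)+O(\|x\|_\infty^2)\right].
\]
\end{lemma}

\begin{pf}
Let $V$ be uniform on $[-1,1]$. Averaging over $\xi^\mu$ gives
$\varphi_\mu=\E F'(Vx_\mu+\sum_{\nu\ne\mu}\xi^\nu x_\nu)$. Replacing
signs by Gaussians one at a time gives Lindeberg's estimate
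\begin{equation}
 \E f(\xi\cdot x)=\int D_z\,f(\|x\|z)
 +O\Big(\|f''''\|_\infty\sum_\mu x_\mu^4\Big),
 \label{eq:lind}
\end{equation}
and the first formula follows.

For the second, the function
$\Psi(y)=\E F'(y+\sum_{l\ne\mu,\nu}\xi^lx_l)$ is even, and
$\Psi''(0)=G_3(r)+O(\|x\|_\infty^2)$. Put
$f(A,B)=\E\Psi(V\sqrt A+\xi^\nu\sqrt B)$. Then
$\varphi_\mu-\varphi_\nu=f(x_\mu^2,x_\nu^2)-f(x_\nu^2,x_\mu^2)$, while
$\partial_Af=\Psi''(0)/6+O(A+B)$ and
$\partial_Bf=\Psi''(0)/2+O(A+B)$. Integrate along the segment between
the two arguments.
\end{pf}

Since $G'=rG_3$, we have $-r^2G_3/(3G)=\kappa(r)$. Let $x=ru$, where $u$
is a unit vector and both $a$ and $\rho=|r-\bar r_t|$ are small. With
$\hat U=r\sum_\nu u_\nu^2\varphi_\nu=U(r)+O(a^2)$, the lemma gives
\begin{equation}
 \Phi(x)=\hat U\,(u+\hat B),\quad \hat B\perp u,\quad
 \hat B_\mu=u_\mu\sum_\nu u_\nu^2(u_\mu^2-u_\nu^2)
 \left[\kappa_t+O(\rho+a^2)\right].
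 \label{eq:drift}
\end{equation}
In particular, as $q\le\|u^3\|\le a^2$,
\begin{equation}
 \|\hat B-B_t(u)\|=O\big((\rho+a^2)\|u^3\|\big),\qquad
 \text{where }B_t(u)=\kappa_t(u^3-qu).
 \label{eq:drift2}
\end{equation}

\subsection{Quenched noise}

Let $\hat x(l)=\sum_\mu x_\mu e^{2\pi il\mu/p}$, and define
\[
 \sn x=\max\Big\{\max_l|\hat x(l)|,\ \max_{i,t}|\xi_{i,t}\cdot x|\Big\}.
\]
By Parseval's identity, $\|x\|\le\sn x$. For a fixed power $H=L^C\ge L$,
let $\mathcal D=\{u:\|u\|\le1,\ \sn u\le H\}$. We call a family of
functions $X_t(u)$ {\itshape oscillating} if, for every interval $I$ of
at most $p$ times and all $u,u'\in\mathcal D$,
\begin{equation}
 \Big\|\sum_{t\in I}X_t(u)\Big\|\lesssim\sqrt{\alpha|I|},\qquad
 \Big\|\sum_{t\in I}[X_t(u)-X_t(u')]\Big\|
 \lesssim\sqrt{\alpha|I|}\;\sn{u-u'} .
\end{equation}
Put $z_t(u)=\zeta_t(\bar r_tu)/\bar r_{t+1}$.

\begin{lemma}\label{lem:quenched}
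For $1\le p\le\sqrt N$, the patterns have the following properties with
overwhelming probability.

(i) For all $t$ and $\|x\|\le2$,
$\|D\zeta_t(x)\|+\|D^2\zeta_t(x)\|\lesssim\sqrt\alpha$, and hence
$\|\zeta_t(x)\|\lesssim\sqrt\alpha\|x\|$. The matrices
$N^{-1}\sum_i\xi_i\xi_i^{\top}$ and
$N^{-1}\sum_i\xi_i\xi_i^{\top}F(\xi_i\cdot x)^2$ differ from their means
by $\tO(\sqrt\alpha)$.

(ii) The families $Dz_t(u)$, $z_t(u)$, and $\epsilon_t\,u\cdot z_t(u)$
are oscillating, uniformly over all sequences of signs $\epsilon_t$.
\end{lemma}

\begin{pf}
Let $Y(\xi)$ depend on $O(p)$ bounded parameters with Lipschitz constant
$N^{O(1)}$. Suppose that its variance is $\tO(V)$ and its subexponential
norm is $\tO(b)$, where $1\le V,b\le N$. Splitting its moments at the
level $bL^C$ shows that Bernstein's moment condition holds with variance
$\tO(V)$ and scale $\tO(b)$. Bernstein's inequality on a net of
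$e^{O(pL)}$ points then gives, with overwhelming probability and for all
values of the parameters,
\begin{equation}
 \Big|\frac1N\sum_iY(\xi_i)-\E Y\Big|\lesssim\sqrt{V\alpha}+b\alpha .
 \label{eq:bern}
\end{equation}
The norm of a symmetric multilinear form is, up to a constant, its
maximum on the diagonal. For (i), we therefore let $e$ be a unit vector
and take $(\xi\cdot e)^2$ times a bounded function of $\xi\cdot x$, with
$V=b=1$. For $D^2\zeta_t$ we take $(\xi\cdot e)^3F''(\xi\cdot x)$, with
$V=1$ and $b=\sqrt p$. This suffices because $\alpha p\le1$.

For (ii), we split $I$ into residue classes modulo $k$, so that
$\bar r_t=\bar r$ is constant on $I$. We first show that
\begin{equation}
 \Big\|\sum_{t\in I}\Big(\frac1N\sum_i\xi_{i,t}\xi_{i,t}^{\top}-\Id\Big)
 \Big\|\lesssim\sqrt{\alpha|I|}.
 \label{eq:linear}
\end{equation}
The matrix $Y_i=\sum_{t\in I}\xi_{i,t}\xi_{i,t}^{\top}$ is positive
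semidefinite and has mean $|I|\,\Id$. Its norm is at most
$\max_l|\hat\xi_i(l)|^2$, which is at most $pL^2$ with overwhelming
probability. After truncation to this event,
$\|\E Y_i^2\|\le pL^2|I|$. The matrix Bernstein inequality \cite{Tropp}
says that a sum of independent centered symmetric $p\times p$ matrices,
each of norm at most $b$, with total variance of norm at most $V$,
exceeds $s$ in norm with probability at most
$2p\,e^{-s^2/(2V+2bs/3)}$. This gives (\ref{eq:linear}).

Now $\sum_IDz_t(0)$ is a bounded multiple of the matrix in
(\ref{eq:linear}), $z_t(0)=0$, and $\mathcal D$ is convex. So it is
enough to bound the derivatives of $\sum_Ie\cdot Dz_t(u)e$ and of
$\sum_I\epsilon_tu\cdot z_t(u)$ at $u\in\mathcal D$ in a direction $d$
with $\sn d=1$. Up to constant factors, these are the deviations on the
left of (\ref{eq:bern}) for
\[
 Y(\xi)=\sum_{t\in I}c_t\,\psi_j(S^{-t-1}\xi),\qquad
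 \psi_j(\xi)=(\xi\cdot e)^jf(\xi\cdot u,\xi\cdot d).
\]
In the first case $j=2$, $c_t=1$, and $f(h,h')=h'F''(\bar rh)$. In the
second, $j=0$, $c_t=\epsilon_t$, and
$f(h,h')=h'[F(\bar rh)+\bar rhF'(\bar rh)]$. In both cases
$f(-h,-h')=f(h,h')$.

We multiply $f$ by a smooth even cutoff equal to one on $[-H,H]^2$. This
leaves the empirical average unchanged, and changes the mean by less
than every power of $1/N$. Now $f$ and its first two derivatives are
$\tO(1)$. We then subtract from $f$ the constant
$\E f(\xi\cdot u,\xi\cdot d)$. This has no effect on the deviation for
$j=0$, and its effect for $j=2$ is bounded by (\ref{eq:linear}). From
here on we use only the constraints $\|u\|,\|d\|\le1$ and
$|\hat u(l)|,|\hat d(l)|\le H$, which do not involve the patterns.

We claim that, for $j=0,1,2$ and all complex coefficients
$(c_t)_{t\in\mathbb Z/p\mathbb Z}$,
\begin{equation}
 \mathrm{Var}\sum_tc_t\psi_j(S^{-t}\xi)\lesssim\sum_t|c_t|^2 .
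 \label{eq:var}
\end{equation}
By the Poincar\'e inequality on the cube, the variance is at most the
mean squared norm of the discrete gradient. The $\mu$th discrete
derivative differs from the ordinary one by at most
$\sum_t|c_t|\sup|\partial_{\mu-t}^2\psi_j|$, the supremum being over the
value of that one coordinate in $[-1,1]$. The root mean square of
$\sup|\partial_\nu^2\psi_j|$ is $\tO(u_\nu^2+d_\nu^2+e_\nu^2)$, and
$\sum_\nu(u_\nu^2+d_\nu^2+e_\nu^2)\le3$. By Young's convolution
inequality, we may therefore use the ordinary gradient
$\sum_tc_tS^t(\nabla\psi_j)(S^{-t}\xi)$, where
\[
 \nabla\psi_j=(\xi\cdot e)^j(\partial_1f\,u+\partial_2f\,d)
 +j\,\psi_{j-1}\,e .
\]
Since $\|\sum_tb_tS^tu\|^2\le H^2\sum_t|b_t|^2$ for any numbers $b_t$,
and likewise for $d$, the first term contributes $\tO(\sum|c_t|^2)$. By
Parseval's identity, the second contributes $j^2$ times
\[
 \sum_l\frac{|\hat e(l)|^2}{p}\;
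 \E\Big|\sum_tc_t\exp(2\pi ilt/p)\,\psi_{j-1}(S^{-t}\xi)\Big|^2 .
\]
We have $\E\psi_0=0$ by centering and $\E\psi_1=0$ by parity. Hence
(\ref{eq:var}) follows by induction on $j$. We can now apply
(\ref{eq:bern}) with $V=b=|I|$, counting the signs among the parameters.
As $\alpha|I|\le1$, this proves (ii).
\end{pf}

From now on we fix patterns with these properties. Then $\|x_t\|\le2$
for every state of the network. By Hoeffding's inequality, conditionally
on the past, every one-dimensional projection of $\omega_t$ is
sub-Gaussian with variance at most $2/N$. Thus
$\|\omega_t\|\lesssim\sqrt\alpha$ with overwhelming probability, and a
net on the sphere gives
\begin{equation}
 \Prob[\|\omega_t\|>\varepsilon]\le5^pe^{-\varepsilon^2N/16}.
 \label{eq:hoeff}
\end{equation}

\subsection{Thermal noise}

Let $\varsigma(r)=[1-\int D_zF(rz)^2]^{1/2}$. It is bounded below for
$|r|\le2$.

\begin{lemma}\label{lem:thermal}
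On an enlarged probability space,
$\omega_t=\varsigma(\|x_t\|)g_t/\sqrt N+e_t$, where $g_t$ is a standard
Gaussian vector independent of the past and of the patterns.
Conditionally on the past, $\E e_t=0$ and
\[
 \E\|e_t\|^2\lesssim\alpha^2+\|x_t\|^4/N+\alpha\|x_t\|_\infty^4 .
\]
\end{lemma}

\begin{pf}
We adapt the martingale coupling of Eldan, Mikulincer, and Zhai
\cite{EMZ}. Realize the variables $\sigma_i(t+1)-F(h_i(t))$ as
independent Brownian motions stopped at their exit times $s_i$ from
intervals of length $2$. Put $b_i=\xi_{i,t}/N$,
$A_s=\sum_ib_ib_i^{\top}1_{s<s_i}$, and $\bar A_s=\E A_s$. Then
$\omega_t=\int_0^\infty A_s^{1/2}d\mathcal W_s$ for a Brownian motion
$\mathcal W$ in $\mathbb R^p$. The vector
$\int_0^\infty\bar A_s^{1/2}d\mathcal W_s$ is Gaussian with the same
covariance.

For positive semidefinite matrices with $\ker\bar A\subset\ker A$, one
has $\tr(A^{1/2}-\bar A^{1/2})^2\le\tr[(A-\bar A)^2\bar A^\dagger]$,
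where $\dagger$ is the pseudoinverse (Lemma~1 of Ref.~\cite{EMZ}). By
independence,
\[
 \E\,\tr(A_s^{1/2}-\bar A_s^{1/2})^2
 \le\sum_i\Prob[s_i>s]\,\|b_i\|^2\,b_i^{\top}\bar A_s^\dagger b_i
 \le\frac{p}{N^2}\,p=\alpha^2 .
\]
The left side is also at most $2\,\tr\bar A_s=O(e^{-s})$. By It\^o's
isometry, the two vectors are at mean squared distance $O(L\alpha^2)$.

Their covariance is $\Sigma/N$, with
$\Sigma=N^{-1}\sum_i\xi_{i,t}\xi_{i,t}^{\top}[1-F(h_i(t))^2]$. We
compare $\Sigma$ with $\varsigma^2\Id$ in the Hilbert--Schmidt norm. By
Lemma~\ref{lem:quenched}(i), $\Sigma$ is within $\tO(\sqrt{p\alpha})$ of
$\E\,\xi\xi^{\top}[1-F(\xi\cdot x_t)^2]$. The off-diagonal part of this
matrix has norm $O(\|x_t\|^2)$, by Bessel's inequality for the
orthonormal functions $\xi^\mu\xi^\nu$. Its diagonal entries are
$\varsigma^2+O(\|x_t\|_\infty^2)$ by (\ref{eq:lind}). Finally,
$\|\Sigma^{1/2}-\varsigma\,\Id\|_{\rm HS}\le
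\|\Sigma-\varsigma^2\Id\|_{\rm HS}/\varsigma$.
\end{pf}

\subsection{Transient}

\begin{lemma}\label{lem:start}
Assume (\ref{eq:range}) and (A). Put $t_0=2n_0$ and
$\gamma_t=\sum_{s=0}^t\lambda_0^{-s}g_{s-1}$. With high probability, for
all $t\le t_0$,
\[
 \|x_t\|^2=(1+o(1))v_t,\qquad
 x_t/\|x_t\|=\pm\gamma_t/\|\gamma_t\|+\tO(\eta p^{-1/2}).
\]
\end{lemma}

\begin{pf}
Since $U(r)^2=\lambda_0^2r^2(1+O(r^2))$, we have
$v_t\asymp\alpha\lambda_0^{2t}$ until $v_t$ exceeds a small constant, at
time $n_0+O(1)$. By (A), $\sqrt{v_t}$ enters $K$ within $O(1)$ more
steps, and then comes within $o(1)$ of the cycle. It is bounded below in
between, because $v_{t+1}\le\alpha+Cv_t$. Thus
$v_t\asymp\min(1,\alpha\lambda_0^{2t})$. From
$G(\sqrt{v_s})^2=(v_{s+1}-\alpha)/v_s$ we get $|G(\sqrt{v_s})|\ge c$ and
$\prod_{s<t}G(\sqrt{v_s})^2\asymp v_t/\alpha$ for $t\le t_0=O(L)$.

Suppose inductively that $|\,\|x_s\|^2/v_s-1|\le L^{-2}$ and
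$\|x_s\|_\infty\le Lp^{-1/2}\|x_s\|$ for $0\le s<t$. The three preceding
lemmas, Markov's inequality, and $\varsigma(r)=1+O(r^2)$ give
\begin{equation}
 x_{s+1}=G(\|x_s\|)x_s+g_s/\sqrt N
 +\tO(\eta p^{-1/2}\sqrt{v_{s+1}}),\qquad -1\le s<t,
 \label{eq:start}
\end{equation}
with failure probability $O(L^{-2})$ per step. As
$x_s\cdot g_s=\tO(\|x_s\|)$ and $\|g_s\|^2=p+\tO(\sqrt p)$, the numbers
$\|x_s\|^2$ obey (\ref{eq:macro}) with relative errors $\tO(p^{-1/2})$.
This recursion amplifies a relative error by at most $1+O(v_s)$ per step
during the growth and by $O(1)$ in the next $O(1)$ steps, and it
contracts the error near the cycle. Hence
$\|x_t\|^2/v_t=1+\tO(p^{-1/2})$.

The product $\Gamma_s=\prod_{0\le j<s}G(\|x_j\|)$ satisfies
$|\Gamma_s|\asymp\sqrt{v_s/\alpha}$. During the growth,
$\Gamma_s=\lambda_0^s(1+O(v_s))$. Afterwards both $1/\Gamma_s$ and
$\lambda_0^{-s}$ are $O(\sqrt\alpha)$. In either case
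$1/\Gamma_s=\lambda_0^{-s}+O(\sqrt\alpha)$. Summing (\ref{eq:start})
therefore gives $\sqrt N\,x_t/\Gamma_t=\gamma_t+\tO(\eta)$. With high
probability, $\|\gamma_t\|\asymp\sqrt p$ and
$\|\gamma_t\|_\infty=O(\sqrt L)$ for all $t\le t_0$. This closes the
induction.
\end{pf}

We now reset the clock, so that $t_0$ becomes time $0$. Let $\gamma$ be
$\gamma_{t_0}$ rescaled to a standard Gaussian vector. It is independent
of $g_0,g_1,\dots$. We write $x_t=r_tu_t$, where $\|u_t\|=1$ and $r_t$
has the sign of $\bar r_t$, and we put $\rho_t=|r_t-\bar r_t|$. By the
lemma, the orbit $\bar r_t$ can be chosen so that
\begin{equation}
 \rho_0=o(1),\qquad \|u_0-w_0\|\lesssim\eta p^{-1/2},\qquad
 \text{where }w_0=\gamma/\|\gamma\|.
 \label{eq:init}
\end{equation}
In the new clock $v_t=\bar r_t^2+o(1)$, uniformly for $t\ge0$. It
remains to study $\rho_t$ and $a_t=\|u_t\|_\infty$.

\section{Lifetime for $\kappa<0$}\label{sec:neg}

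We prove Theorem~\ref{thm}(b) by finding a trapping region. Consider
first $k$ steps of $\Phi$ alone, starting with small $a$ and $\rho$. By
Lemma~\ref{lem:mean}, one step multiplies the weights $\pi_\mu=u_\mu^2$
by factors whose logarithms differ by
$2[\kappa_t+O(\rho+a^2)](\pi_\mu-\pi_\nu)$. In particular, it multiplies
each difference $\pi_\mu-\pi_\nu$ by $1+O(a^2)$, and so preserves the
order of the weights. Over a period, the logarithms of the factors
differ by $[2k\kappa+O(\rho+a^2)](\pi_\mu-\pi_\nu)$. The largest weight
$a^2$ is therefore replaced by at most
\begin{equation}
 \frac{a^2}{\sum_\nu\pi_\nu e^{k|\kappa|(a^2-\pi_\nu)}}
 \le\frac{a^2}{1+k|\kappa|(a^2-q)}\le a^2 .
 \label{eq:decrease}
\end{equation}

Fix a large integer $j$, and suppose that
$j+\frac13\le a^{-2}\le j+\frac23$. Then $f=1-ja^2$ lies between $a^2/3$
and $2a^2/3$. Convexity gives $q\le ja^4+f^2$, so
\[
 a^2-q\ge f(a^2-f)\ge\tfrac29a^4 .
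\]
In this band, (\ref{eq:decrease}) is a strict decrease by an amount
independent of $p$. Over the same period, $\rho$ is multiplied by at
most a constant less than one, up to an error $O(a^2)$.

The map $\Phi$ is Lipschitz uniformly in $p$, since
$\|D\Phi\|\le\|F'\|_\infty$. Hence the region
\[
 a^{-2}\ge j+\tfrac13,\qquad\rho\le j^{-1/2}
\]
is mapped into itself by $k$ steps of (\ref{eq:exact}), provided that
$\|\zeta_t\|$ and $\|\omega_t\|$ are smaller than a constant depending
on $j$. By Lemma~\ref{lem:quenched}(i) and (\ref{eq:hoeff}), this holds
for $e^{cN}$ steps with high probability. The network is in the region
at time $0$ by (\ref{eq:init}). Taking $j$ large in terms of $\delta$
proves (b).

\section{Lifetime for $\kappa>0$}

We compare the direction $u_t$ with a noiseless flow $\bar u(t)$ by way
of an auxiliary process $w_t$.

\subsection{Noiseless flow}

The equation $d\bar u/dt=\kappa(\bar u^3-\|\bar u\|_4^4\,\bar u)$ with
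$\bar u(0)=w_0$ has the solution
\[
 \bar u=\frac{\phi}{\|\phi\|},\qquad
 \phi_\mu=\frac{w_{0,\mu}}{\sqrt{1-2sA_\mu}},\qquad
 \frac{ds}{dt}=\frac{\kappa}{\|\phi\|^2},\qquad A_\mu=w_{0,\mu}^2 .
\]
Let $*$ be the index of the largest $A_\mu$. Standard facts about
Gaussian samples give the following with high probability. We have
$A_*=(2+o(1))\ln p/p$ and $\sum A_\mu^2=O(1/p)$. At most $p^{2/3}$ of
the $A_\mu$ exceed $A_*/2$. Finally, $A_\mu\le(1-L^{-2})A_*$ for
$\mu\ne*$, because the gap between the two largest $\gamma_\mu^2$
converges in law to a positive random variable.

We follow the flow up to $s_1=(1-L^{-3})/(2A_*)$. In this range,
\[
 1\le\|\phi\|^2\le1+O\Big(\sum_\mu A_\mu^2/A_*\Big)+p^{2/3}A_*L^3=1+o(1).
\]
Let $n$ be the integer part of the time at which $s=s_1$, and put
$\Delta=n/L^3$. For $t\le n$, the explicit solution gives
\begin{equation}
 n=\frac{(1+o(1))\,p}{4\kappa\ln p},\qquad
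 \bar u_*(t)^2=\frac{1+o(1)}{2\kappa(n-t+\Delta)},\qquad
 \max_{\mu\ne*}\bar u_\mu(t)^2\le A_*L^2=o(1/\Delta).
 \label{eq:flow}
\end{equation}

For $t\le n+6\Delta$, we truncate the drift at the level $b_t$ given by
\begin{equation}
 b_t^2=\frac{4}{\kappa[(n-t)_++\Delta]},\qquad\text{so that}\quad
 b_t^2\lesssim\frac1p,\quad\sum_tb_t^2=O(\ln L).
 \label{eq:b}
\end{equation}
Let $\chi_t(y)=y\min(y^2,b_t^2)$ act componentwise, and put
\[
 \tilde B_t(w)=\kappa_t[\chi_t(w)-(w\cdot\chi_t(w))w].
\]
On the unit ball, both the norm and the Lipschitz constant of
$\tilde B_t$ are $O(b_t^2)$. By (\ref{eq:b}), Gronwall's inequality for
this drift loses only a power of $L$.

\subsection{Auxiliary dynamics}

We first pass from sums at a fixed point $u$ to sums along a path. The
argument is the dyadic one of Young integration \cite{Young,CG}, at the
borderline exponent, where it loses a logarithm.

\begin{lemma}\label{lem:sew}
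Consider times in $[0,p]$.

(i) If $X_t$ is oscillating, $y_t\in\mathcal D$, and
$\sn{y_t-y_s}\lesssim\sqrt{|t-s|/p}$, then
$\|\sum_{t\in I}X_t(y_t)\|\lesssim\sqrt{\alpha|I|}$ for all intervals
$I$.

(ii) Let the matrices $W_t$ satisfy
$\|\sum_{t\in I}W_t\|\lesssim\sqrt{\alpha|I|}$ for all $I$. Put
$P_0=\Id$ and $P_{t+1}=(\Id+W_t)P_t$. Then
$\|P_tP_s^{-1}-\Id\|\lesssim\sqrt{\alpha(t-s)}$ for $s\le t$.
Consequently, $d_{t+1}=(\Id+W_t)d_t+f_t$ implies
\begin{equation}
 \Big\|d_t-d_s-\sum_{s\le j<t}f_j\Big\|\lesssim
 \sqrt{\alpha(t-s)}\Big(\|d_s\|+\sum_{s\le j<t}\|f_j\|\Big).
 \label{eq:voc}
\end{equation}
\end{lemma}

\begin{pf}
(i) Let $\mathcal E(I)=\|\sum_I[X_t(y_t)-X_t(y_{\min I})]\|$. If $I$ is
cut into halves $I'$ and $I''$, then
$\mathcal E(I)\le\mathcal E(I')+\mathcal E(I'')+\tO(|I|\sqrt{\alpha/p})$.
There are $O(L)$ generations of halves, so
$\mathcal E(I)\lesssim|I|\sqrt{\alpha/p}\le\sqrt{\alpha|I|}$.

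(ii) Suppose that $\|P_j-P_i\|\le\sqrt{|j-i|/p}$ for $i,j<t$. Apply the
argument of (i), with the operator norm, to the functions
$P\mapsto W_jP$. It gives
$\|P_t-P_s\|=\|\sum_{s\le j<t}W_jP_j\|\lesssim\sqrt{\alpha(t-s)}$. Since
$\alpha p\le\eta^2$, this closes the induction and shows that
$P_t=\Id+o(1)$. Variation of constants gives (\ref{eq:voc}).
\end{pf}

Put $Z_t(u)=z_t(u)+\varsigma_tg_t/\sqrt N$, where
$\varsigma_t=\varsigma(\bar r_t)/\bar r_{t+1}$, and define
\begin{equation}
 w_{t+1}=\frac{w_t+\tilde B_t(w_t)+Z_t(w_t)}
 {\|w_t+\tilde B_t(w_t)+Z_t(w_t)\|}.
\end{equation}
For a unit vector $u$ and a small vector $h$, we write
$(u+h)/\|u+h\|=u+(\Id-uu^{\top})h+Q(u,h)$. The remainder is smooth and
of second order in $h$, so
\begin{equation}
 \|Q(u,h)-Q(u',h')\|\le C\,(V\|h-h'\|+V^2\|u-u'\|),\qquad
 V=\max(\|h\|,\|h'\|).
 \label{eq:Q}
\end{equation}
With $X_t(u)=(\Id-uu^{\top})Z_t(u)$, we obtain
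\begin{equation}
 w_{t+1}=w_t+\tilde B_t(w_t)+X_t(w_t)
 +Q\big(w_t,\tilde B_t(w_t)+Z_t(w_t)\big).
 \label{eq:w}
\end{equation}
With overwhelming probability,
\begin{equation}
 \|\gamma\|\ge\sqrt p/2,\qquad \sn{w_0}\le4L,\qquad
 \Big\|\sum_{t\in I}\varsigma_tg_t\Big\|\le L\sqrt{p|I|}
 \quad\text{for all }I\subset[0,p].
 \label{eq:good}
\end{equation}
On this event, the family
$DX_t(u)=(\Id-uu^{\top})Dz_t(u)-(u\cdot Z_t(u))\Id-uZ_t(u)^{\top}$ is
oscillating, by Lemma~\ref{lem:quenched}(ii).

The noise accumulated by $w_t$ has Euclidean norm $\tO(\eta)$. The next
lemma shows that no single pattern receives much more than its share.

\begin{lemma}\label{lem:aux}
There is a power $H$ of $L$ such that, with high probability, for all
$s,t\le n+6\Delta$,
\begin{gather}
 \sn{w_t}\le H,\qquad\sn{w_t-w_s}\le H\sqrt{|t-s|/p},
 \label{eq:regular}\\
 \Big\|w_t-w_0-\sum_{j<t}\tilde B_j(w_j)\Big\|_\infty
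 \lesssim\eta p^{-1/2}.
 \label{eq:spread}
\end{gather}
\end{lemma}

\begin{pf}
We prove this with overwhelming probability for each deterministic
integer $n\in[p/L^2,p/2]$ and each orbit $\bar r_t$. A union bound then
covers their actual values. For such fixed data, $w_t$ is an
{\itshape odd} function of the standard Gaussian vector
$\mathbf g=(\gamma,g_0,\dots,g_p)$.

Let $\mathcal G_t$ be the set of $\mathbf g$ for which (\ref{eq:good})
holds and (\ref{eq:regular}) holds up to time $t$. It is symmetric under
$\mathbf g\mapsto-\mathbf g$. Take $\mathbf g,\mathbf g'\in\mathcal G_t$
with trajectories $w,w'$. Put $d_j=w_j-w_j'$ and
$\ell=\|\mathbf g-\mathbf g'\|/\sqrt p$, so that $\|d_0\|\le4\ell$.
Convex combinations of the two trajectories also satisfy
(\ref{eq:regular}). By Lemma~\ref{lem:sew}(i), the matrices
$W_j=\int_0^1DX_j(w_j'+yd_j)\,dy$, $j\le t$, formed with the noise
$\mathbf g$, satisfy the hypothesis of Lemma~\ref{lem:sew}(ii). By
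(\ref{eq:Q}) and (\ref{eq:w}), $d_{j+1}=(\Id+W_j)d_j+f_j$, where
\[
 f_j=\tilde B_j(w_j)-\tilde B_j(w_j')
 +O(\|g_j-g_j'\|/\sqrt N)+\tO(\eta^2\|d_j\|/p).
\]
By the Cauchy--Schwarz inequality, the middle terms sum to
$O(\ell\sqrt{\alpha|I|})$ over any interval $I$. Now (\ref{eq:voc}),
(\ref{eq:b}), and Gronwall's inequality give, for $s\le t+1$,
\begin{gather}
 \|d_s\|\le L^{C_1}\ell,\qquad
 \|d_{t+1}-d_s\|\le L^{C_1}\ell\sqrt{(t+1-s)/p},\label{eq:lip1}\\
 \Big\|d_{t+1}-d_0-\sum_{j\le t}[\tilde B_j(w_j)-\tilde B_j(w_j')]\Big\|
 \lesssim\eta\ell .\label{eq:lip2}
\end{gather}
The exponent $C_1$ does not depend on $H$, because every factor that
depends on $H$ is multiplied by $\eta$. We take $H=L^{C_1+2}$.

An odd real function that is $\Lambda$-Lipschitz on a symmetric set has
an odd $\Lambda$-Lipschitz extension to the whole space: take the odd
part of any $\Lambda$-Lipschitz extension. This extension has Gaussian
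mean zero. By Gaussian concentration, its modulus exceeds $\Lambda L$
with probability at most $2e^{-L^2/2}$.

Up to a factor $\sqrt2$, the norm $\sn\cdot$ is the maximum of
$N^{O(1)}$ real linear forms of norm at most $\sqrt p$. Applying the
last observation to these forms of $w_{t+1}-w_s$ and using
(\ref{eq:lip1}), we get
$\Prob[\mathcal G_t\setminus\mathcal G_{t+1}]\le N^{O(1)}e^{-L^2/2}$.
This proves (\ref{eq:regular}). Applying it to each coordinate of the
vector in (\ref{eq:spread}) and using (\ref{eq:lip2}) proves
(\ref{eq:spread}).
\end{pf}

We can now compare $w_t$ with the flow. For $t\le n$ we have
$\|\bar u(t)\|_\infty\le(1+o(1))b_t/\sqrt8$, so the truncation does not
affect $\bar u$. The vector $\bar u^3-\|\bar u\|_4^4\bar u$ has maximum
norm $\tO(p^{-3/2})$, and its time derivative has maximum norm
$\tO(p^{-5/2})$. Averaging $\kappa_j$ over each period, we see that
$\bar u(t)$ also satisfies (\ref{eq:spread}). Since
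$|(y\chi_t(y))'|\le4b_ty^2$, we have
$\|\tilde B_t(w)-\tilde B_t(\bar u(t))\|_\infty\le
Cb_t^2\|w-\bar u(t)\|_\infty$ for unit vectors $w$. Gronwall's
inequality gives
\begin{equation}
 \|w_t-\bar u(t)\|_\infty\lesssim\eta p^{-1/2},\qquad t\le n.
 \label{eq:wflow}
\end{equation}
After time $n$ we use $|\tilde B_t(w)_\mu|\le Cb_n^2|w_\mu|$ and
$b_n^2\Delta=O(1)$. With (\ref{eq:flow}) and (\ref{eq:spread}), this
gives
\begin{equation}
 |w_{t,*}|=O(b_n),\qquad\max_{\mu\ne*}|w_{t,\mu}|=o(b_n),\qquad
 n\le t\le n+6\Delta .
 \label{eq:wlate}
\end{equation}

\subsection{Comparison with the network}

From now on $d_t=u_t-w_t$ and $E_t=B_t(u_t)-\tilde B_t(w_t)$. Let $t'$
be the first time at which one of the following conditions fails:
\begin{equation}
 t+1\le n+6\Delta,\qquad a_t<p^{-1/8},\qquad
 \sum_{j\le t}(a_j^2+\|d_j\|^2)\le L^2 .
 \label{eq:stop}
\end{equation}

\begin{lemma}\label{lem:compare}
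With high probability, for all $t\le t'$, we have $\rho_t=o(1)$ and
\begin{equation}
 \Big\|d_t-\sum_{j<t}E_j\Big\|\lesssim
 \eta p^{-1/2}+\max_{j<t}\|d_j\|^3+\eta\sum_{j<t}\|E_j\| .
 \label{eq:compare}
\end{equation}
\end{lemma}

\begin{pf}
Sums without limits run over $t<t'$. By (\ref{eq:exact}),
(\ref{eq:drift}), and Lemma~\ref{lem:thermal},
\begin{equation}
 x_{t+1}=\hat U\left[u_t+\hat B+Z_t(u_t)+e_t/\hat U
 +\tO\big(\sqrt\alpha(\rho_t+a_t^2)\big)\right].
 \label{eq:step}
\end{equation}
Both $Z_t$ and $e_t$ are $\tO(\sqrt\alpha)$ with overwhelming
probability. Since the cycle is attracting, $\rho_t=o(1)$ for $t\le t'$.

We next bound $\sum\rho_t$. Taking norms in (\ref{eq:step}) gives
\[
 |r_{t+1}-U(r_t)|\lesssim
 a_t^2+|u_t\cdot Z_t(u_t)|+\|e_t\|+\alpha+\sqrt\alpha\rho_t .
\]
The conditional second moment of $e_t$ is $\tO(1/N+\alpha a_t^4)$, and
$u_t\cdot g_t$ is conditionally standard Gaussian. By Markov's
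inequality, $\sum\|e_t\|$ and $\sum|u_t\cdot g_t|/\sqrt N$ are
$\tO(\eta)$ with high probability. Apply Lemmas~\ref{lem:quenched}(ii)
and \ref{lem:sew}(i) with $\epsilon_t$ equal to the sign of
$w_t\cdot z_t(w_t)$. This gives $\sum|w_t\cdot z_t(w_t)|\lesssim\eta$.
Replacing $w_t$ by $u_t$ costs $\tO(\sqrt\alpha\sum\|d_t\|)=\tO(\eta)$.
The contraction of the cycle now yields $\sum\rho_t\lesssim1$.

We normalize (\ref{eq:step}), subtract (\ref{eq:w}), and expand $X_t$
about $w_t$, using $\|D^2X_t\|\lesssim\sqrt\alpha$. Put $W_t=DX_t(w_t)$
and $\tilde e_t=(\Id-u_tu_t^{\top})e_t/\hat U$. By (\ref{eq:drift2}) and
(\ref{eq:Q}),
\begin{gather*}
 d_{t+1}=(\Id+W_t)d_t+E_t+\tilde e_t+f_t,\\
 \|f_t\|\lesssim\sqrt\alpha\,(\|d_t\|^2+\rho_t+a_t^2+\|e_t\|)
 +(\rho_t+a_t^2)\|u_t^3\|+\alpha\|d_t\|+\eta p^{-3/2}.
\end{gather*}
Here the two remainders $Q$ were compared by way of $Q(u_t,Z_t(u_t))$
and $Q(w_t,Z_t(w_t))$. By (\ref{eq:wflow}) and (\ref{eq:wlate}),
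$\|u_t^3\|\lesssim1/p+\|d_t\|^3$. Therefore
$\sum_{j<t}\|f_j\|\lesssim\eta p^{-1/2}+\max_{j<t}\|d_j\|^3$.

Lemma~\ref{lem:sew} applies to $W_t$ by (\ref{eq:regular}). The terms
$\tilde e_j$ contribute to $d_t$ the amount
\[
 \sum_{j<t}P_tP_{j+1}^{-1}\tilde e_j
 =P_t\sum_{j<t}P_j^{-1}\tilde e_j+\tO\Big(\sqrt\alpha\sum_{j<t}\|e_j\|\Big).
\]
The matrix $P_j$ is determined before step $j$, so
$\sum_{j<t}P_j^{-1}\tilde e_j$ is a martingale. We stop it at $t'$, or
earlier if $\|P_j^{-1}\|>2$ or $\rho_j$ exceeds a small constant. Its
variance is then $\tO(\alpha)$, and by Doob's inequality its maximum is
$\tO(\sqrt\alpha)$ with high probability. The other terms are handled by
(\ref{eq:voc}) and (\ref{eq:init}).
\end{pf}

\subsection{Condensation}

We now prove Theorem~\ref{thm}(a). On the events above, the argument is
deterministic. By symmetry we may assume that $w_{0,*}>0$, and we write
$y_t=u_{t,*}$.

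{\itshape Up to time $n$.} Suppose that $\|d_j\|\le p^{-1/2}$ for
$j<t\le n$. Then $a_j\le b_j$ by (\ref{eq:wflow}). Hence (\ref{eq:stop})
holds at these times, and
$\|E_j\|=\|\tilde B_j(u_j)-\tilde B_j(w_j)\|\le Cb_j^2\|d_j\|$. By
(\ref{eq:compare}) and Gronwall's inequality,
$\|d_t\|\lesssim\eta p^{-1/2}$, which closes the induction. Thus $a_t$
and $\rho_t$ are $o(1)$ up to time $n$, and
\[
 y_n^2=\frac{1+o(1)}{2\kappa\Delta},\qquad
 \sum_{j<n}\|E_j\|\lesssim\eta p^{-1/2}.
\]

{\itshape From time $n$ until $y_t\ge p^{-1/8}$.} Let $Y_j$ be the
largest of the levels $2^ly_n$, $l\ge0$, that $y$ has reached between
times $n$ and $j$. A superscript $\circ$ denotes a vector with its
coordinate $*$ deleted. We prove by induction that
\begin{equation}
 y_j\ge Y_j/2,\qquad\|d_j^\circ\|\le\eta^{1/2}Y_j,\qquad
 \text{each level $Y$ lasts at most }\frac{2}{\kappa Y^2}\text{ steps}.
 \label{eq:levels}
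\end{equation}
Assume this for $n\le j<t$, and put $Y=Y_{t-1}<p^{-1/8}\le\eta$. Summing
over the levels gives $t-n\le(16/3+o(1))\Delta$ and
\[
 \sum_jY_j^2=O(L),\qquad\sum_jY_j^3=O(Y),\qquad\sum_jY_j^4=O(Y^2).
\]
By (\ref{eq:wlate}), $a_j=y_j$ and $\|d_j\|=O(Y_j)$. So (\ref{eq:stop})
holds for $j<t$.

For $\mu\ne*$, we have $\chi_j(w_{j,\mu})=w_{j,\mu}^3$ and
$|u_{j,\mu}^3-w_{j,\mu}^3|\le C(b_n^2|d_{j,\mu}|+|d_{j,\mu}|^3)$. Also
$w_j\cdot\chi_j(w_j)\le b_n^2$, and this number differs from
$q_j=\|u_j\|_4^4$ by
$O(Y_j^4+b_n^2\|d_j^\circ\|+\|d_j^\circ\|^4)$. Hence
\[
 \|E_j\|=O(Y_j^3),\qquad
 \|E_j^\circ\|\le C\,(b_n^2\|d_j^\circ\|+\|d_j^\circ\|^3+Y_j^4).
\]
The right side of (\ref{eq:compare}) is therefore $\tO(\eta Y)$. Since
$b_n^2\Delta=O(1)$, Gronwall's inequality gives
$\|d_t^\circ\|\lesssim\eta Y$. This is the second claim in
(\ref{eq:levels}).

Adding (\ref{eq:spread}) and (\ref{eq:compare}) in the coordinate $*$,
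we find that, within the current level,
\[
 y_t-y_s=\sum_{s\le j<t}\kappa_jy_j(y_j^2-q_j)+o(Y).
\]
Here $q_j\le y_j^4+\max_{\mu\ne*}u_{j,\mu}^2=o(Y^2)$. A single step
changes $y$ by $o(Y)$, so we may replace $\kappa_j$ by its mean over a
period. Thus $y_t-y_s=\kappa\sum_{s\le j<t}y_j^3+o(Y)$. It follows that
$y$ stays above $(1-o(1))Y$ and reaches $2Y$ within
$(1+o(1))/(\kappa Y^2)$ steps. This proves (\ref{eq:levels}).

Consequently, $y_t$ reaches $Y_\star=p^{-1/8}$ before time $n+6\Delta$.
At that moment, $y_t^\circ=\max_{\mu\ne*}|u_{t,\mu}|$ is
$\tO(\eta Y_\star)$.

{\itshape From $p^{-1/8}$ to a constant.} No cancellation is needed any
more, because $\sqrt\alpha\le\eta Y_\star^4$. By (\ref{eq:drift}),
\[
 u_{t+1,\mu}=u_{t,\mu}\left[1+\big(\kappa_t+O(\rho_t+a_t^2)\big)
 u_{t,\mu}^2+O(q_t)\right]+\tO(\eta Y_\star^4).
\]
Fix a small constant $\delta_1$. As long as $y_t\le\delta_1$ and
$y_t^\circ\le\eta^{1/2}Y_\star$, we have $\rho_t=O(\delta_1^2)$ and
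$q_t\le y_t^4+(y_t^\circ)^2$. Each period then increases $y$ by at least
$k\kappa y^3/2$. This stage therefore lasts $O(Y_\star^{-2})$ steps,
during which $\sum y_t^4=O(1)$. Meanwhile,
\[
 y_{t+1}^\circ\le y_t^\circ\,[1+C(y_t^\circ)^2+Cy_t^4]+\tO(\eta Y_\star^4),
\]
so $y_t^\circ$ remains $\tO(\eta Y_\star)$. The stage thus ends with
$y_t>\delta_1$.

Take $\delta_0=\frac12\delta_1\min\mathcal C$. In the original clock,
for $\delta\le\delta_0$,
\[
 t_0+n\le\tau_\delta\le t_0+n+6\Delta+O(p^{1/4}).
\]
All the terms other than $n$ are $o(n)$, and $n$ is given by
(\ref{eq:flow}). This completes the proof of Theorem~\ref{thm}.

\subsection{Retrieval}

We prove Corollary~\ref{cor}. For $\theta=\infty$ and $\beta>1$, $U$ is
increasing and strictly concave on $r>0$, with $U'(0)>1$ and $U<1$. It
has a fixed point with multiplier in $(0,1)$ that attracts all of
$(0,1]$. As $\theta\to\infty$, $F$ and its derivatives converge
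boundedly and locally uniformly. The same conclusion therefore holds for
large $\theta$, and (A) is satisfied. The constant $\delta_0$ chosen
above can be taken independent of large $\theta$.

At time $\tau_{\delta_0}$, the state $x$ has one coordinate
$m\ge\delta_0$, up to sign. Its other coordinates are $o(1)$; call their
Euclidean norm $s$. By (\ref{eq:lind}) and the formula for
$\varphi_\mu$, any bounded number of further steps is described, up to
$o(1)$, by
\[
 (m,s)\mapsto(A,\ s|\partial_mA|),\qquad A(m,s)=\int D_z\,F(m+sz).
\]
For $\theta=\infty$, $A$ is odd and increasing in $m$ and strictly
concave for $m>0$. Hence $s/m$ does not increase. Since the origin is
repelling, $m$ stays bounded away from zero. The factor $m\partial_mA/A$
is then bounded away from one, so $s\to0$ and $m\to m_*$. The
convergence is uniform over the compact set of possible starting points.

By continuity, for large $\theta$ the network also enters a small fixed
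ball around $x_*$ in a bounded number of steps, where $x_*$ has the
single nonzero coordinate $m_*$. We have $D\Phi(x_*)=F'(m_*)\Id$ with
$0<F'(m_*)<1$, and $\|D^2\Phi\|=O(1)$. So $\Phi$ is a contraction on
this ball. Lemma~\ref{lem:quenched}(i) and (\ref{eq:hoeff}) complete the
proof.

\section{Discussion}

We first show that both signs of $\kappa$ occur for the period-$2$
attractor, called $Q_2$ in Ref.~\cite{KTO2}. As $T\to0$, $U$ converges
with its derivative, on compact subsets of $(0,\infty)$, to
\[
 U_0(r)=\sqrt{2/\pi}\,(1-2e^{-y}),\qquad y=\theta^2/(2r^2).
\]
For this function $rU_0'/U_0=4y/(2-e^y)$. At $\theta=1.0$ there is a
cycle close to $\{0.798,\,0.070\}$, and at $\theta=0.9$ there is one
close to $\{0.798,\,0.047\}$. At the larger point, $rU_0'/U_0$ is about
$-16.3$ in the first case and $23.0$ in the second. At the smaller
point, its modulus is below $10^{-30}$ in both. Both cycles are thus
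extremely stable, but
\[
 \kappa\approx3.0\quad(\theta=1.0),\qquad
 \kappa\approx-3.5\quad(\theta=0.9).
\]
The cycles and the signs persist for small $T>0$.

Condition (A) can be met in both examples. For small $T$ we have $G>2$
on $[0,0.1]$, so $\sqrt{v_t}$ increases geometrically in this interval.
By continuity, for each large $t$ there is an
$\alpha\asymp\lambda_0^{-2t}$ for which $\sqrt{v_t}$ is the smaller point
of the cycle. Rounding $\alpha N$ to an integer in the range
(\ref{eq:range}) changes $v_t$ by $o(1)$. Hence (A) holds for suitable
$p(N)$ of any order of magnitude inside that range. The first cycle then
lasts for a time of order $p/\ln p$, and the second for a time
exponential in $N$.

Next we return to the difference between $\alpha=0$ and $\alpha\to0$.
The trapping region of Sec.~\ref{sec:neg} does not require
$p\to\infty$. A cycle with $\kappa<0$ is therefore present, to any
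prescribed accuracy, in a network with a sufficiently large finite
number of patterns. A cycle with $\kappa>0$, reached from a random
state, is only a transient even with nearly $\sqrt N$ patterns.

We have not proved that cycles with $\kappa>0$ become long-lived above
$\sqrt N$. A heuristic comparison suggests that this is the right scale.
The macroscopic equations damp an overlap at a rate of order $\alpha$,
while the drift (\ref{eq:drift2}) amplifies the largest one at a rate of
order $\ln p/p$. These rates are comparable when $p^2$ is of order
$N\ln N$. We have also not treated $T=0$, $\kappa=0$, or chaotic
attractors. The proof uses the smoothness of $F$ and the contraction of
the cycle.

In summary, we determined the lifetime of the periodic zero-overlap
attractors of the sequential associative memory model at positive
temperature, under condition (A) and in the range (\ref{eq:range}). The
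product of the slopes $rU'/U$ along a cycle decides whether it attracts
in the macroscopic equations. Their mean decides whether it survives in
the network: it lasts for a time $(1+o(1))p/(4\kappa\ln p)$ if the mean
is less than one, and for an exponentially long time if the mean is
greater than one.

\end{document}
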